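# Noisy Directional Learning between Fixed and Random Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under noisy directional learning, play in a potential game converges if partners never change, and it approaches the logit equilibria if they change continually. We ask what happens when the pairs in a continuum population are rematched at a finite rate. The games have two players, a smooth potential, an interval of decisions and a common error parameter. Play converges if the potential is concave or if rematching is slow enough. In general, however, for any positive rate and any inward-pointing vector field on a cube of any dimension, there is an open set of potentials whose long-run dynamics are those of an arbitrarily close vector field, up to the unit of time. Stable cycles and chaos therefore occur. Nor is fast rematching always a remedy. In an explicit, non-generic game, play that starts at a logit equilibrium maximizing the usual Liapunov function fails to converge at every sufficiently high finite rate.

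*Keywords:* Noisy directional learning; matching protocols; potential games; logit equilibrium; cycles

*JEL classification:* C62; C73

## I. Introduction

Some economic relationships last for a career and others for a single transaction. Laboratory experiments mirror these extremes with "partners" and "strangers" treatments, as in Andreoni (1988). Most relationships lie in between. People stay together long enough to adapt to each other, and then carry the habits they have formed into a new match. It is tempting to assume that a conclusion which holds for both partners and strangers also holds for these intermediate cases.

Anderson, Goeree and Holt (2004) study players who move their decisions in the direction of higher payoffs, subject to normal error. Their players respond to the population distribution of decisions, an assumption motivated by random matching. The steady states are the logit equilibria of McKelvey and Palfrey (1995). In the potential games of Monderer and Shapley (1996), expected potential plus weighted entropy is a Liapunov function. Lacker (2023) identifies the same process as a gradient flow over product distributions. Anderson *et al.* also remark that fixed matching would lead to one equation for the joint density of a group's decisions. That equation is linear, and its solutions converge too.

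This paper asks whether the stability of potential games survives between the two protocols. We let each match dissolve at a rate $\lambda$, so that $\lambda=0$ is fixed matching and $\lambda\to\infty$ is random matching. We consider two continuum populations, a smooth potential on a square, and a common error parameter. Stability does survive when the potential is concave, or when $\lambda$ is small relative to the game at hand.

Our main result is that it fails as completely as it can for potential games as a class. Fix any positive, finite rate and any differential equation that points into a cube, of any dimension. There is an open set of potentials in which play, from every initial condition, ends up following an arbitrarily good approximation of that equation. The dimension is unrestricted even though each player chooses a single number. Thus the two extreme protocols are the only members of this family under which all potential games are stable. The intuition is that a pair climbs the potential only while it stays together. Rematching combines one coordinate from each of two peaks, and the resulting point may lie at the foot of any other peak.

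The games in this result depend on the range of rates considered. Our second result concerns one fixed game, whose potential is a sum of two sine functions. As $\lambda\to\infty$, its steady states approach only an unstable logit equilibrium. Play that starts at a maximizer of the Liapunov function does not converge, at any sufficiently high finite rate. This game has a continuum of equilibria, so it is not generic.

Robson and Vega-Redondo (1996) and Ellison, Fudenberg and Imhof (2009) study how randomness in matching affects equilibrium selection. The closest model to ours comes from numerical analysis. In the random batch method of Jin, Li and Liu (2020), particles interact in small groups that are redrawn at fixed intervals. Jin and Li (2022) derive its large-population limit and recover the mean-field equation as the interval shrinks. Guillin, Le Bris and Monmarché (2023) find, in two examples, that the noise added by batching lowers a critical temperature. These papers bound the error or describe how steady states move. We show that regrouping can destroy convergence in a gradient system.

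Rematching also resembles genetic recombination. Akin (1979) and Hastings (1981) found cycles when recombination is combined with selection, and Weissman (2026) gives examples of chaos with three or more loci. Our model has only two "loci" and no differential reproduction. Results that embed arbitrary dynamics in a class of models include Smale (1976) for competing species, Andrade, Frongillo and Piliouras (2021) for replicator dynamics in general matrix games, and Dack *et al.* (2024) for chemical networks. Here the embedding takes place in common-interest games, and it describes the whole global attractor.

Section II sets out the model and relates it to random matching. Section III contains the stability results, and Section IV concludes.

## II. Learning in Matches of Random Duration

There are two roles, each filled by a unit mass of players. Their decisions, $x$ and $y$, lie in $[x_L,x_H]$, and $S=[x_L,x_H]^2$. Payoffs are $V(x,y)+\alpha_1(y)$ and $V(x,y)+\alpha_2(x)$, where the potential $V$ is smooth. The terms $\alpha_i$ play no part, so every example below can be read as a game of common interest.

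While a match lasts, each player responds to the current partner:

$$dx=V_x\,dt+\sigma\,dW_1,\qquad dy=V_y\,dt+\sigma\,dW_2. \tag{1}$$

The $W_i$ are independent Wiener processes, and decisions are reflected at the endpoints. The error parameter is $\nu=\sigma^2/2>0$.

Each match ends at rate $\lambda$. The players who are released keep their decisions and are paired again at random. Let $f(x,y,t)$ be the density of decisions across current pairs, with marginals $f_1(x,t)$ and $f_2(y,t)$. New pairs have density $f_1f_2$, so our model is

$$\frac{\partial f}{\partial t}=\operatorname{div}(\nu\nabla f-f\nabla V)+\lambda(f_1f_2-f), \tag{2}$$

with no flux through the boundary of $S$. Write $P_t$ for the transition operator of (1), acting on $L^1(S)$. Then (2) reads

$$f(t)=e^{-\lambda t}P_tf(0)+\int_0^t\lambda e^{-\lambda(t-s)}P_{t-s}[f_1(s)f_2(s)]\,ds. \tag{3}$$

The map $f\mapsto f_1f_2$ has Lipschitz constant 2 on probability densities. Successive approximation therefore gives a unique solution, which remains a probability density.

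To see the connection with random matching, let $\pi_1^e(x)=\int Vf_2\,dy$ and $\pi_2^e(y)=\int Vf_1\,dx$. Integrating (2) over the partner's decision gives

$$\frac{\partial f_i}{\partial t}=-\big(f_i\,(s_i+e_i)\big)',\qquad s_i=\pi_i^{e\prime}-\nu f_i'/f_i, \tag{4}$$

where $e_1(x)=\int V_x\,(f/f_1-f_2)\,dy$, and $e_2$ is defined in the same way. The term $e_i$ is the difference between the payoff gradient against actual partners and the gradient against strangers. Without it, (4) is the model of Anderson *et al.* (2004), whose steady states are the logit equilibria

$$f_i\propto\exp(\pi_i^e/\nu),\qquad i=1,2. \tag{5}$$

Their Liapunov function is

$$L=\iint Vf_1f_2-\nu\sum_i\int f_i\log f_i, \tag{6}$$

and under random matching it rises at the rate $I=\sum_i\int f_is_i^2$. Frequent rematching keeps partners nearly independent, so it nearly preserves this property.

**Proposition 1.** *Let $\lambda>0$ and $\gamma=\max|\nabla V|$. If $f(0)$ is a product of positive continuous densities, then, for almost all $t$,*

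$$\sum_i\int f_ie_i^2\le\frac{\gamma^4}{\nu\lambda},\qquad \frac{dL}{dt}\ge\frac I2-\frac{\gamma^4}{2\nu\lambda}. \tag{7}$$

The derivation is in the Appendix. The first inequality shows that the random-matching model is the limit of (2). The second leaves room for $L$ to fall, and the next section shows that this room matters.

## III. Stability Analysis

We begin with two cases in which rematching does no harm. If it is rare, pairs forget their starting points before they separate. If the potential is concave, two pairs that receive the same shocks move closer together, and rematching preserves the mean squared distance between them.[1]

**Proposition 2.** *Equation (2) has a unique steady state, to which all solutions converge in distribution, if either (a) $\lambda$ is below a positive threshold that depends on the game and on $\nu$, or (b) $V$ is concave on $S$.*

*Proof:* (a) The process (1) has a transition density that is bounded below at time 1. Hence there are $C,c>0$ with $\|P_tk\|_1\le Ce^{-ct}\|k\|_1$ whenever $\int k=0$. By (3) and Gronwall's inequality, the distance between two solutions is multiplied by at most $Ce^{-(c+\lambda-2C\lambda)t}$ in time $t$. For small $\lambda$ and large $t$ this is a contraction.

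(b) Drive two copies of (1) with the same shocks. By concavity their Euclidean distance $\Delta(t)$ never increases. Choose $h>0$ with $\sqrt2\,h\max\|\nabla^2V\|\le1/2$. With some probability $\beta>0$, both $\sigma W_i$ rise by more than $x_H-x_L+\gamma h$ over $[0,h]$. On this event each coordinate of the two copies must agree at some moment, since otherwise the lower one would never be reflected at $x_H$ and would leave the interval. Afterwards that coordinate's difference grows at a rate of at most $\max\|\nabla^2V\|\Delta(0)$. So $\Delta(h)\le\Delta(0)/2$ on this event.

Now couple two solutions of (2) by giving each player one decision from each solution, with common shocks and common partners. Squared distance is a sum over the two roles, so rematching does not change its mean. This mean is therefore non-increasing. A fraction $e^{-\lambda h}$ of the matches survives a period of length $h$, so the mean shrinks over that period by at least the factor $1-\frac34\beta e^{-\lambda h}$. The time-$h$ map is thus a contraction in the quadratic Wasserstein distance.

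In both cases the unique fixed point of the contraction is a steady state, because the solution maps commute. Q.E.D.

[1] The coupling in part (b) follows the idea of Tanaka (1978). Jin and Li (2022) use a strong confinement assumption for related estimates.

Part (b) covers linear public goods games, and Cournot duopoly with linear demand and smooth convex costs.

Without concavity, think of $V$ as a landscape of plateaus $k=1,\dots,M$, separated by deep valleys. Suppose that a new pair quickly climbs onto a plateau and settles into a density $g_k$ there. Let $w_k$ be the share of pairs on plateau $k$. Let $Q^k_{lm}$ be the probability that a player from plateau $l$ and a player from plateau $m$ end up on plateau $k$. The shares should then approximately satisfy

$$\dot w=\lambda\,[Q(w,w)-w],\qquad Q(w,w)_k=\sum_{l,m}Q^k_{lm}w_lw_m. \tag{8}$$

Call $Q$ a *meeting rule* if it is non-negative, symmetric in $l$ and $m$, and sums to one over $k$. The key fact is that the existence of a potential places essentially no restriction on the meeting rule. Plateaus can have long, thin arms that collect new pairs wherever they land. Write $g_{l,1}$ and $g_{l,2}$ for the marginals of $g_l$.

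**Lemma 1.** *Let $Q$ be a meeting rule, $\eta>0$ and $0<t_-<t_+$. There are a smooth symmetric potential on $S$, probability densities $g_k$ with disjoint supports, and functions $\chi_k$ bounded by 2, with the following properties. The matrix $(\int\chi_kg_l)$ is the identity, and the projection $\Pi_0f=\sum_k(\int\chi_kf)\,g_k$ satisfies*

$$\|P_t-\Pi_0\|_{L^1\to L^1}\le\eta\quad(t_-\le t\le t_+),\qquad \Big|\int\chi_k\,g_{l,1}\,g_{m,2}-Q^k_{lm}\Big|\le\eta. \tag{9}$$

Meeting rules, in turn, can encode any dynamics. Say that a vector field $Z$ on $[0,1]^N$ *points inward* if $Z_i>0$ where $u_i=0$ and $Z_i<0$ where $u_i=1$.

**Lemma 2.** *Let $Z$ be $C^1$ and point inward. Let $r\ge1$, $n=Nr$ and $M=2^n$. The hyperplane $\sum_kw_k=1$ has polynomial coordinates $(u,\zeta)$, with a polynomial inverse, such that for each small $\delta>0$ some meeting rule turns (8) into*

$$\dot u=\frac\lambda n\,\delta H(u,\zeta),\qquad \dot\zeta=-\frac\lambda n\,D\zeta. \tag{10}$$

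*Here $D$ is diagonal with entries at least 1, $H$ is a polynomial that does not depend on $\delta$, and $H(\cdot,0)$ is the Bernstein polynomial of $Z$ of order $r$. The coordinate $u$ is linear in $w$ and maps the simplex into $[0,1]^N$. For $u\in[0,1]^N$, the point $(u,0)$ lies in the simplex.*

Both lemmas are proved in the Appendix. It remains to show that the approximations hold over an infinite horizon. By a global attractor we mean a compact invariant set that attracts all solutions uniformly.

**Proposition 3.** *Fix the decision interval, $\nu>0$, and rates $0<\lambda_-\le\lambda_+<\infty$. Let $Z$ be a $C^1$ vector field on $[0,1]^N$ that points inward, and let $\varepsilon>0$. There are $\kappa>0$ and a non-empty $C^1$-open set of smooth potentials, including symmetric ones, with the following property. For each such potential there is a bounded linear map $U:L^1(S)\to\mathbb R^N$, and for each $\lambda\in[\lambda_-,\lambda_+]$ there is an inward-pointing field $Z_\lambda$ with $\|Z_\lambda-Z\|_{C^1}<\varepsilon$, such that:*

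*(i) For every solution of (2), $Uf(t)$ approaches at an exponential rate a solution of*

$$\dot u=\kappa\lambda Z_\lambda(u). \tag{11}$$

*(ii) Equation (2) has a global attractor. The map $U$ carries it homeomorphically onto the global attractor of (11), and carries the solutions on it to solutions of (11).*

*Proof:* Bernstein polynomials of a $C^1$ function converge in $C^1$. Choose $r$ so that $H(\cdot,0)$ points inward and is within $\varepsilon/2$ of $Z$. For some $\theta>0$ it then points inward on every cube $[s,1-s]^N$ with $|s|\le\theta$. We take $\delta$ small, and then $\eta$ much smaller than $\delta$. Constants in $O(\cdot)$ depend only on $Z$ and $r$.

Take $Q$ from Lemma 2, and apply Lemma 1 with $t_-=\eta/\lambda_+$ and $t_+=t_-+1/\lambda_-$. By Girsanov's theorem and Pinsker's inequality, replacing $V$ by $\tilde V$ changes $P_t$ in norm by at most $(t/2\nu)^{1/2}\max|\nabla V-\nabla\tilde V|$. So (9) holds, with $2\eta$ in place of $\eta$, on an open set of potentials. Fix one of them.

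*Step 1: splitting the density.* The operator $P_{t_-}$ is within $2\eta$ of the projection $\Pi_0$. Its spectral projection $\Pi$ for the disc of radius $1/2$ around 1 therefore has rank $M$, and $\|\Pi-\Pi_0\|=O(\eta)$. This projection preserves total mass and commutes with every $P_t$.

On the kernel of $\Pi$ we have $\|P_{t_-}\|=O(\eta)\le e^{-1}$. Since $\|P_t\|\le1$, it follows that $\|P_t\|\le e^{1-t/t_-}$ there. On the range of $\Pi$, for $0\le t\le1/\lambda_-$,

$$\|P_t-1\|\le\|P_t(1-P_{t_-})\|+\|P_{t+t_-}-1\|=O(\eta).$$

Taking logarithms shows that the generator $A$ of $P_t$ has norm $O(\eta\lambda_-)$ on this range.

Write $f=\sum_kw_k\Pi g_k+z$ with $\Pi z=0$. For a probability density, $\sum_kw_k=1$, $w$ is within $O(\eta)$ of the simplex, and $\|z\|_1<3$. Equation (2) becomes

$$\dot w=\lambda[Q(w,w)-w+E(w,z)],\qquad \dot z=Az+\lambda(1-\Pi)(f_1f_2-f). \tag{12}$$

The error $E$ is a quadratic polynomial with coefficients $O(1)$. By (9) and the bound on $A$, the coefficients of $E(\cdot,0)$ are $O(\eta)$. Define $Uf=u(w)$.

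*Step 2: eliminating $z$.* Measure time in units of $t_-$, and cut off the terms other than $Az$ for $w$ outside a large ball. These terms then have $C^1$ norm $O(\lambda t_-)=O(\eta)$. The invariant manifold theorem, stated as Lemma 3 in the Appendix, gives an invariant graph $z=h_1(w)$ with $\|h_1\|_{C^1}=O(\eta)$. Inside the ball, the equation on this graph is (8) with an error of $\lambda\,O(\eta)$ in $C^1$. Every solution of (2) approaches exponentially a solution on the graph, whose $w$-coordinate stays within $O(\eta)$ of $w(t)$.

*Step 3: eliminating $\zeta$.* Write the equation on the graph in the coordinates $(u,\zeta)$, with time in units of $n/\lambda$. It reads

$$\dot u=\delta H(u,\zeta)+O(\eta),\qquad \dot\zeta=-D\zeta+O(\eta),$$

with errors measured in $C^1$. Restrict $\zeta$ to a ball that contains its values near the simplex. Cut off the small terms for $u$ outside a neighborhood of $[-\theta,1+\theta]^N$. The ball in Step 2 is chosen to contain this region.

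Lemma 3 gives an invariant graph $\zeta=h_2(u)$ with $\|h_2\|_{C^1}=O(\eta)$. The equation on it is (11), with $\kappa=\delta/n$ and $Z_\lambda=H(\cdot,0)+O(\eta/\delta)$ in $C^1$. For small $\eta$, this field is within $\varepsilon$ of $Z$ and points inward on all the cubes above.

Let $\Gamma(u)\in L^1(S)$ be the point determined by the two graphs, so that $U\Gamma(u)=u$. Combining Steps 2 and 3, each solution of (2) determines a solution $\bar u$ of (11) with

$$\|f(t)-\Gamma(\bar u(t))\|_1\le Ce^{-ct},\qquad |\bar u(t)-Uf(t)|=O(\delta). \tag{13}$$

The constants $C,c>0$ do not depend on the solution, and $\bar u(0)$ is continuous in $f(0)$. For small $\delta$, $\bar u$ stays in $[-\theta,1+\theta]^N$, where the cut-offs are inactive. It then enters $[\theta,1-\theta]^N$ within a bounded time. This proves (i).

*Step 4: the attractor.* Let $\mathcal K\subset[\theta,1-\theta]^N$ be the global attractor of (11). By (13), the compact invariant set $\Gamma(\mathcal K)$ attracts all solutions uniformly. We must still check that its elements are non-negative.

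For $u\in[0,1]^N$, start (2) at the probability density $\sum_kw_k(u,0)\,g_k$. The resulting map $u\mapsto\bar u(0)$ is continuous and moves points by $O(\delta)<\theta$. By Brouwer's theorem its image contains $[\theta,1-\theta]^N$.

Now take $u^*\in\mathcal K$ and $T>0$. The solution of (11) that reaches $u^*$ at time $T$ starts in $\mathcal K$, so it equals $\bar u$ for some solution of (2). By (13), $\Gamma(u^*)$ is within $Ce^{-cT}$ of a probability density. Since $T$ is arbitrary, it is a probability density itself. This proves (ii). Q.E.D.

Hyperbolic invariant sets persist under small $C^1$ perturbations. At every positive finite rate, therefore, there are open sets of potentials with attracting cycles, and others with chaotic hyperbolic attractors. In such games no function can increase strictly along all non-stationary solutions, so no amendment of (6) can restore the stability theorem. The same games are stable under both fixed and random matching.

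One might still hope that, in a given game, rematching can be made fast enough for play to converge. The following example shows that this is not always so. Let decisions lie in $[0,2\pi]$, and let

$$V(x,y)=a\sin(2x-y)+b\sin(4x-2y). \tag{14}$$

Shifting $x$ by $s$ and $y$ by $2s$, modulo $2\pi$, turns one logit equilibrium into another. Non-uniform equilibria thus come in circles, along which random matching exerts no force. The terms $e_i$ in (4) supply a small force, and we show that it cannot be balanced anywhere on such a circle. Let $L_0$ be the value of (6) at the uniform densities.

**Proposition 4.** *There is $\varepsilon_0>0$ such that the following hold for the game (14) whenever $2<a/\nu<2+\varepsilon_0$ and $0<|b|/\nu<\varepsilon_0$.*

*(i) The uniform densities form a logit equilibrium that is not a local maximum of $L$.*

*(ii) As $\lambda\to\infty$, the marginals of all steady states of (2) converge uniformly to the uniform densities.*

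*(iii) For each $\ell>L_0$ there is $\lambda_0$ with the following property. If $\lambda_0\le\lambda<\infty$, and $f(0)$ is a product of positive continuous densities with $L\ge\ell$, then $(f_1(t),f_2(t))$ does not converge in distribution.*

*Proof:* (i) Expected payoffs are constant against a uniform opponent, so (5) holds. The densities $(1+s\sin2x)/2\pi$ and $(1+s\cos y)/2\pi$ give $L-L_0=(a-2\nu)s^2/4+O(s^4)$, which is positive for small $s\ne0$.

(ii) For densities $q_1,q_2$ and $k=1,2$, put $c_k=\int e^{-iky}q_2\,dy$ and $d_k=\int e^{-2ikx}q_1\,dx$. The logit conditions are

$$q_1=\frac{\exp\{\operatorname{Im}(ac_1e^{2ix}+bc_2e^{4ix})/\nu\}}{N_1(c)},\qquad q_2=\frac{\exp\{-\operatorname{Im}(ad_1e^{iy}+bd_2e^{2iy})/\nu\}}{N_2(d)}, \tag{15}$$

where the $N_i$ are normalizing constants. Take any sequence of steady states with $\lambda\to\infty$. The Appendix shows that, along a subsequence, the marginals converge uniformly to a logit equilibrium which also satisfies

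$$4\,q_1(0)\,\Phi(c)=q_2(0)\,\Phi(d),\qquad \Phi(c)=2|c_1|^2+|c_2|^2-3\operatorname{Re}(c_1^2\bar c_2). \tag{16}$$

It suffices to show that, for $(a,b)$ near $(2\nu,0)$, only the uniform pair satisfies (15) and (16).

Suppose instead that there are non-uniform solutions along a sequence $(a,b)\to(2\nu,0)$. Let $R=|c_1|+|c_2|+|d_1|+|d_2|>0$. At the limiting parameters, (15) gives $|d_1|=\Psi(|c_1|)$ and $|c_1|=\Psi(|d_1|)$, where

$$\Psi(s)=s\,\frac{\sum_{j\ge0}s^{2j}/(j!\,(j+1)!)}{\sum_{j\ge0}s^{2j}/(j!)^2}<s\qquad\text{for }s>0.$$

The only solution there is uniform, so $R\to0$ by compactness. Expanding (15) gives

$$|d_1|=\frac{a}{2\nu}|c_1|+O(R^2),\qquad |d_2|=\frac{|b|}{2\nu}|c_2|+O(R^2),$$

and the same relations hold with $c$ and $d$ exchanged. Hence $|c_2|+|d_2|=O(R^2)$, while $|c_1|/R$ and $|d_1|/R$ tend to $1/2$. It follows that $\Phi(c)/R^2$ and $\Phi(d)/R^2$ both tend to $1/2$. Since $q_1(0)/q_2(0)\to1$, this contradicts (16).

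(iii) At a logit equilibrium, $(c,d)$ is a critical point of the smooth function

$$\nu\log N_1(c)+\nu\log N_2(d)-\operatorname{Im}(ac_1\bar d_1+bc_2\bar d_2),$$

and the value of this function there equals $L$. By Sard's theorem, some $\ell'\in(L_0,\ell)$ is not the value of $L$ at any logit equilibrium.

We claim that there is $\beta>0$ such that $I\ge\beta$ whenever $|L-\ell'|\le\beta$. Let $q_i$ be the logit response to the other player's density. Then

$$I=4\nu^2\sum_i\int q_i\Big[\big(\sqrt{f_i/q_i}\,\big)'\Big]^2.$$

The $q_i$ are uniformly Lipschitz and bounded away from zero, and $f_i/q_i$ equals 1 somewhere. So if $I\to0$ and $L\to\ell'$ along a sequence, then $f_i/q_i\to1$ uniformly. A subsequence would then converge uniformly to a logit equilibrium with $L=\ell'$, which is impossible. This proves the claim.

For $\lambda>\gamma^4/(\nu\beta)$, Proposition 1 now shows that $L$ is increasing whenever it is near $\ell'$. Hence $L\ge\ell'$ for all time.

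Suppose the marginals converged in distribution to $\bar f_1$ and $\bar f_2$. By (3), $f(t)$ would converge to $\int_0^\infty\lambda e^{-\lambda s}P_s[\bar f_1\bar f_2]\,ds$. This limit has marginals $\bar f_i$, so it is a steady state. It has $L\ge\ell'$, since entropy is upper semicontinuous. But by (ii), every steady state has $L<\ell'$ when $\lambda$ is large. Q.E.D.

The maximizers of $L$ are logit equilibria with $L>L_0$, so part (iii) applies to play that starts at any of them. Under random matching such play stays where it is. At a high finite rate it never comes to rest.

## IV. Conclusion

Noisy directional learning is stable in potential games under fixed matching and under random matching, but for different reasons. In the first case a pair climbs a fixed landscape. In the second, the two populations climb the expected potential, adjusted for entropy. At any positive finite rate of rematching, two-player potential games can approximate any inward-pointing dynamics in any finite dimension. Concavity of the potential restores convergence at all rates. A high rate alone does not always do so.

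These results have limits. The games in Proposition 3 form open sets, but they are elaborate. The game in Proposition 4 is simple but not generic, and we have not shown that its motion is periodic. We also do not know whether two-player games are stable at all rates when each payoff is concave only in the player's own decision.

For applications, the results mean that the existence of a potential does not by itself justify a steady-state analysis when matches last for an intermediate time. Some further property of the game is needed.

## Appendix

### *Derivation of Equation (7)*

On bounded time intervals the solution is bounded above and away from zero, and its gradient is square integrable. This justifies the differentiations below. Let $\psi=\log(f/f_1f_2)$, and let $J=\int f\psi$ be the mutual information between partners. Then $J(0)=0$ and

$$\dot J=\int\psi\,\frac{\partial f}{\partial t}=\int\nabla\psi\cdot(f\nabla V-\nu\nabla f)+\lambda\int(f_1f_2-f)\psi.$$

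Since $\int f\psi_x\,dy=0$ and $\int f\psi_y\,dx=0$, we have $\int\nabla\psi\cdot\nabla f=\int f|\nabla\psi|^2$. Jensen's inequality gives $\int f_1f_2\psi\le0$. Therefore

$$\dot J\le\int f\big(\gamma|\nabla\psi|-\nu|\nabla\psi|^2\big)-\lambda J\le\frac{\gamma^2}{4\nu}-\lambda J,$$

and $J\le\gamma^2/(4\nu\lambda)$. Pinsker's inequality, applied to the conditional densities, gives $\int f_ie_i^2\le2\gamma^2J$. This yields the first part of (7). The second follows from (4), because

$$\dot L=\sum_i\int f_is_i(s_i+e_i)\ge\frac I2-\frac12\sum_i\int f_ie_i^2.$$

### *Proof of Lemma 1*

It is enough to obtain errors of order $O(\eta)$, with constants depending only on $M$. We work on a square $[-\Lambda,\Lambda]^2$ with $\Lambda\ge4$, and rescale later. Write $p=(x,y)$.

*The plateaus.* Choose disjoint closed intervals $I_1,\dots,I_M$ in $(-1,1)$. In the part of each block $I_l\times I_m$ that lies strictly above the diagonal, place finitely many disjoint closed discs. Label them so that the discs with label $k$ cover a fraction of at least $Q^k_{lm}-\eta$ of that part.

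Join each disc with label $k$ to the diagonal of $I_k\times I_k$ by an arc through the triangle $\{-1<x<y<1\}$. The arcs can be chosen to avoid each other and the other discs. Indeed, each new arc connects two different boundary components of the remaining region, so it leaves that region connected. Reflect the picture in the diagonal. This gives $M$ disjoint, compact, connected, symmetric sets, each containing its diagonal segment.

Thicken these sets to connected symmetric open sets $D_k$, with smooth boundaries and disjoint closures in $(-1,1)^2$. Let $g_k$ be a symmetric probability density that is smooth and positive on $\bar D_k$ and zero elsewhere. Concentrate it so close to the diagonal of $I_k\times I_k$ that its marginals are within $\eta$, in $L^1$, of the uniform density on $I_k$. The product $g_{l,1}g_{m,2}$ is then nearly uniform on $I_l\times I_m$, even when $l=m$. Thus

$$\int_{D_k}g_{l,1}\,g_{m,2}\ge Q^k_{lm}-3\eta. \tag{A1}$$

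*The potential.* Let $V_0$ be smooth and symmetric on $\mathbb R^2$, with $V_0=\nu\log g_k$ on $\bar D_k$ and $V_0=-|p|^4$ for $|p|\ge2$. Let $\rho(p)$ be the distance to $\bigcup_kD_k$. Choose $\tau>0$ so small that:

- the $3\tau$-neighborhoods of the $D_k$ have disjoint closures in $(-1,1)^2$;
- $\rho$ is smooth, with bounded Laplacian, on $\{0<\rho\le3\tau\}$;
- the function $\hat g_k=1_{E_k}e^{V_0/\nu}$ satisfies $\|\hat g_k-g_k\|_1\le\eta$, where $E_k$ is the open $\tau$-neighborhood of $D_k$.

Let $\omega$ be smooth and non-decreasing, equal to zero on $[0,\tau]$, positive beyond $\tau$, and equal to one on $[2\tau,\infty)$. Set $V=V_0-K\omega(\rho)$, where $K>0$ is the depth of the valleys.

*Every pair reaches a plateau.* We claim that there are $t_1>0$ and $\alpha\in(0,1)$, independent of $K$ and $\Lambda$, such that

$$P_{t_1}\delta_p\ge\alpha\sum_k\beta_k(p)\,g_k\quad\text{for all }p, \tag{A2}$$

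where $\beta(p)$ is a measurable probability vector. Let $\mathcal L=\nu\Delta+\nabla V\cdot\nabla$. There are four stages.

First, on $|p|\ge2$ we have $\mathcal L(-|p|^{-2})\le-8$, and reflection lowers $|p|$. So the expected time to reach $\{|p|\le2\}$ is at most $1/32$.

Second, outside $\{\rho\le2\tau\}$ the drift is $\nabla V_0$. Starting in $\{|p|\le2\}$, the process therefore reaches $\{\rho\le2\tau\}$ within one unit of time, and before leaving $\{|p|<3\}$, with a probability that is bounded below.

Third, let $\phi(\rho)=1-e^{-b\rho}$. On $\{0<\rho<3\tau\}$,

$$\mathcal L\phi=be^{-b\rho}\big(-\nu b+\nu\Delta\rho+\nabla V_0\cdot\nabla\rho-K\omega'(\rho)\big)\le-c<0,$$

for suitable $b$ and $c$ that do not depend on $K$. By optional stopping, a process starting in $\{\rho\le2\tau\}$ reaches $\{\rho=0\}$ by time $t$ with probability at least $1-\phi(2\tau)/\phi(3\tau)-1/(ct)$. This is positive for large $t$.

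Fourth, the process killed on leaving $E_k$ does not depend on $K$ or $\Lambda$. Its transition density is bounded below on $\bar D_k\times\bar D_k$, for times in any compact subset of $(0,\infty)$. Since $g_k$ is bounded, the strong Markov property now gives (A2).

Choose $j$ with $(1-\alpha)^j\le\eta$, and put $t_0=jt_1$. Mapping $[-\Lambda,\Lambda]$ affinely onto $[x_L,x_H]$ leaves $\nu$ unchanged and multiplies all times by $((x_H-x_L)/2\Lambda)^2$. Fix $\Lambda$ so large that $t_0$ becomes at most $t_-$. Let $T$ be the time that becomes $t_+$. Only $K$ remains to be chosen.

*Pairs stay on their plateaus.* Let $\mu=e^{V/\nu}$, whose total mass is bounded uniformly in $K$. Let $\psi_k$ be a smooth cut-off that equals one within $2\tau$ of $D_k$ and zero beyond $3\tau$. Then $\psi_k\mu\to\hat g_k$ in $L^1$ as $K\to\infty$. The process is reversible with respect to $\mu$, so $P_t(\psi_k\mu)=(e^{t\mathcal L}\psi_k)\mu$. The spectral theorem gives

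$$\int(e^{t\mathcal L}\psi_k-\psi_k)^2\mu\le t\nu\int|\nabla\psi_k|^2\mu\le Cte^{-K/\nu}.$$

Hence

$$\sup_{t\le T}\|P_t\hat g_k-\hat g_k\|_1\to0\quad\text{as }K\to\infty. \tag{A3}$$

In particular, $\|P_tg_k-g_k\|_1\le3\eta$ for all $t\le T$ when $K$ is large.

*The projection.* Starting from $\delta_p$, apply (A2) $j$ times, each time to the mass not yet assigned to one of the $g_k$. Let $\chi_k(p)$ be the total mass assigned to $g_k$, and add the unassigned mass, which is at most $\eta$, to $\chi_1(p)$. Then $\chi_k\ge0$, $\sum_k\chi_k=1$, and

$$\Big\|P_t\delta_p-\sum_k\chi_k(p)g_k\Big\|_1\le5\eta\qquad(t_0\le t\le T). \tag{A4}$$

Let $\varphi\ge0$ be bounded, supported in $\bar D_k$, and independent of $K$. Then $\varphi\le C\hat g_k$ for some constant $C$, so by (A3) the mass of $P_{t_0}\varphi$ outside $E_k$ tends to zero. With (A4), this gives $\int\chi_k\varphi\ge(1-6\eta)\int\varphi$ for large $K$.

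Apply this to $g_k$, and to the restrictions of the $g_{l,1}g_{m,2}$ to $D_k$. Together with (A1) and $\sum_k\chi_k=1$, it gives the second part of (9) with error $O(\eta)$. It also shows that the matrix $(\int\chi_kg_l)$ is within $O(\eta)$ of the identity. Multiplying $\chi$ by the inverse of this matrix makes $\Pi_0$ an exact projection and changes all estimates by $O(\eta)$. Q.E.D.

### *Proof of Lemma 2*

Label the $M$ types by arrays $s$ of zeros and ones, with $N$ rows and $r$ columns. Let $\bar s\in[0,1]^N$ be the vector of row averages. Since $Z$ points inward, $u+\delta Z(u)$ lies in the cube for all $u$ in the cube when $\delta$ is small.

When two types meet, choose one of them at random, call it $s$, and call the other $s'$. Pick one of the $n$ entries of $s$ at random. If it is in row $i$, redraw it so that it equals one with probability $\bar s'_i+\delta Z_i(\bar s')$. The resulting array is the outcome of the meeting.[2]

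Measure time in units of $n/\lambda$, and put $u=\mathrm E_w\bar s$. Under (8), each entry in row $i$ is redrawn at rate one, with mean $m_i=u_i+\delta\,\mathrm E_wZ_i(\bar s)$. Hence $\dot u=m-u=\delta\,\mathrm E_wZ(\bar s)$.

For each non-empty set $J$ of entries, let $\zeta_J=\mathrm E_w\prod_{j\in J}(s_j-u_{i(j)})$, where $i(j)$ is the row of entry $j$. Put $\zeta_\emptyset=1$. Then

$$\dot\zeta_J=\sum_{j\in J}\Big[\big(m_{i(j)}-u_{i(j)}-\dot u_{i(j)}\big)\zeta_{J\setminus j}-\zeta_J\Big]=-|J|\,\zeta_J.$$

These identities are polynomial in $w$, so they hold on the whole hyperplane.

The only constraints on $\zeta$ are that the $\zeta_{\{j\}}$ sum to zero in each row. Subject to these, expanding $\prod_{j\in J}[(s_j-u_{i(j)})+u_{i(j)}]$ recovers all the moments of $s$, and hence $w$, as polynomials in $(u,\zeta)$. So $(u,\zeta)$ are coordinates, and we set $H=\mathrm E_wZ(\bar s)$. At $\zeta=0$ the entries are independent with means $u_{i(j)}$, which makes $H(u,0)$ the Bernstein polynomial of $Z$. Q.E.D.

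[2] Rules based on finite samples produce Bernstein polynomials in the same way in sampling dynamics; see e.g. Oyama, Sandholm and Tercieux (2015). Linearizing recombination by centered moments is in the spirit of Bennett (1954).

### *The Invariant Manifold Theorem*

We use the following form of the standard theorem; see Henry (1981, Section 6.1) and Chow and Lu (1988).

**Lemma 3.** *Given $C\ge1$ and $R>0$, there are $\eta_0,C'>0$ with the following property. Let $e^{tB}$ be a strongly continuous semigroup on a Banach space, with $\|e^{tB}\|\le Ce^{-t}$. Let $F$ and $G$ be defined on $\mathbb R^m\times\{\|z\|<R\}$, with uniformly continuous derivatives and $C^1$ norms at most $\eta_0$. Then the system*

$$\dot v=F(v,z),\qquad \dot z=Bz+G(v,z)$$

*has an invariant $C^1$ graph $z=h(v)$ with $\|h\|_{C^1}\le C'\|G\|_{C^1}$. Every solution that remains in the domain satisfies $\|z(t)-h(v(t))\|\le C'e^{-t/2}$.*

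The tracking property used in Proposition 3 follows directly. Let $\varphi_t$ be the flow of $F(v,h(v))$. For small $\eta_0$, this field has Lipschitz constant at most $1/4$. For $s\ge t$, the derivative of $\varphi_{t-s}(v(s))$ with respect to $s$ then has norm at most $C'\|F\|_{C^1}e^{(s-t)/4}e^{-s/2}$. So the limit $\bar v(t)=\lim_{s\to\infty}\varphi_{t-s}(v(s))$ exists, solves the equation on the graph, and satisfies

$$|v(t)-\bar v(t)|\le4C'\|F\|_{C^1}e^{-t/2}.$$

The convergence is uniform over solutions that remain in the domain, so $\bar v(0)$ depends continuously on the initial point.

### *Derivation of Equation (16)*

Let $f$ be a steady state. Each marginal has zero flux, so

$$\nu f_1'=\int V_xf\,dy,\qquad \nu f_2'=\int V_yf\,dx. \tag{A5}$$

Thus $|f_i'|\le\gamma f_i/\nu$. The marginals are therefore Lipschitz and bounded away from zero, uniformly in $\lambda$. Since $f_1f_2$ is bounded, $f$ belongs to $H^1(S)$, and

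$$\lambda\int\phi\,(f-f_1f_2)=\int\nabla\phi\cdot(f\nabla V-\nu\nabla f)\qquad\text{for all }\phi\in H^1(S). \tag{A6}$$

Take $\phi=k=f-f_1f_2$. In $L^2$ norms this gives $\lambda\|k\|^2+\nu\|\nabla k\|^2\le\|\nabla k\|(C+\gamma\|k\|)$, with $C$ independent of $\lambda$. As $\lambda\to\infty$, therefore, $\nabla k$ stays bounded and $k\to0$.

Along a subsequence, $f_i\to q_i$ uniformly, and $f\to q_1q_2$ strongly in $L^2$ and weakly in $H^1$. By (A5), $f_i\to q_i$ strongly in $H^1$ and $\nu q_i'=m_iq_i$, where $m_1=\int V_xq_2\,dy$ and $m_2=\int V_yq_1\,dx$. So $(q_1,q_2)$ is a logit equilibrium.

Next take $\phi=V_x/f_1$ in (A6). Because $V$ is periodic, $\iint V_xf_2=0$. By (A5), the left side is then $\lambda\nu\log(f_1(2\pi)/f_1(0))$. On the right side, $\nabla\phi$ converges strongly, while the second factor converges weakly to $q_1q_2\,(V_x-m_1,\,V_y-m_2)$. The limit is

$$\iint q_2\Big[(V_{xx}-V_xm_1/\nu)(V_x-m_1)+V_{xy}(V_y-m_2)\Big]dx\,dy.$$

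The terms $V_{xx}V_x$ and $V_{xy}(V_y-m_2)$ are $x$-derivatives of periodic functions, and so is $\int q_2V_{xx}m_1\,dy=m_1'm_1$. All three integrate to zero, which leaves

$$\lambda\log\frac{f_1(2\pi)}{f_1(0)}\to-\frac1{\nu^2}\int m_1\Big(\int V_x^2q_2\,dy-m_1^2\Big)dx. \tag{A7}$$

The same formula holds for player 2.[3]

To evaluate it, let $v(s)=a\cos s+2b\cos2s$, so that $V_x=2v(2x-y)$ and $V_y=-v(y-2x)$. The convolution $m=v*q_2$ equals $\operatorname{Re}(ac_1e^{is}+2bc_2e^{2is})$. The coefficients of $\cos s$ and $\cos2s$ in $v^2$ are $2ab$ and $a^2/2$. Hence

$$\int_0^{2\pi}m\,(v^2*q_2)=\pi a^2b\,(2|c_1|^2+|c_2|^2),\qquad \int_0^{2\pi}m^3=3\pi a^2b\operatorname{Re}(c_1^2\bar c_2).$$

The limit in (A7) is therefore $-8\pi a^2b\,\Phi(c)/\nu^2$. For player 2, the distribution of $2x$ replaces $q_2$ and $-v$ replaces $2v$, so the limit is $\pi a^2b\,\Phi(d)/\nu^2$.

Finally, $V_x+2V_y=0$. Integrating (A5) gives the exact identity

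$$[f_1(2\pi)-f_1(0)]+2\,[f_2(2\pi)-f_2(0)]=0.$$

Multiplying by $\lambda$ and passing to the limit yields $a^2b\,[-8q_1(0)\Phi(c)+2q_2(0)\Phi(d)]=0$. Since $ab\ne0$, this is (16).

[3] The factor in parentheses in (A7) is the variance of the payoff gradient across partners. The same variance enters the effective dynamics of Guillin *et al.* (2023).
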